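# Split and unequal: Tie-free fixed points of belief propagation on graphs with many cycles

Claude

*Autonomous unpublished manuscript*

*Keywords:* Belief propagation, Distributed constraints, Function-node splitting, Smoothed analysis

## Abstract

The classical guarantees of min-sum belief propagation concern fixed points at which every variable has a unique best value. Cohen, Rachmut, Lev and Zivan showed that random unary costs, the standard means of breaking ties, already fail on a single cycle. We show that on graphs with few short cycles they do produce tie-free fixed points, once function-nodes are split.

We consider arbitrary bounded pairwise cost tables, bounded domains, and independent unary costs of bounded density. Min-sum is run with a splitting weight $c$, where $c=1$ is the ordinary algorithm. For every $c>1$, the optimal solution has an attracting tie-free fixed point, except with a probability to which each cycle of length $L$ contributes only $e^{-\Omega(L^2)}$. For $n$ variables, bounded degree and fixed $c\ge2$, the girth needed to guarantee this has a sharp threshold at $2\sqrt{\log_c n}$. Above the threshold, with high probability, scheduled updates combined with value propagation find a tie-free fixed point, not necessarily an optimal one, in polynomial time. Without splitting, every bounded-degree graph of minimum degree three carries tables for which, under small noise, no tie-free fixed point exists with high probability.

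## 1. Introduction

Min-sum, also known as max-sum, is the version of belief propagation that is applied to constraint optimization. It is exact on trees, and its behavior on a single cycle is well understood [13,19]. For general graphs, the central guarantee is due to Weiss and Freeman [20]. If every variable has a unique best value at a fixed point, then the resulting assignment cannot be improved by changing a set of variables that induces a tree.

The uniqueness assumption is usually justified by adding small random unary costs [12]. Cohen, Rachmut, Lev and Zivan [7] refuted this justification. On a single cycle, two beliefs can accumulate the same costs in different orders, and the perturbation does not separate them. They called for new ways of avoiding ties, and asked what happens under damping and under the splitting of function-nodes. Splitting is very effective in experiments [8], but it has little theory on graphs with many cycles.

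The difficulty goes beyond equalities at particular iterations. There are open sets of instances on which *every* fixed point is tied. Damping, scheduling and initialization cannot help there, because they do not change the fixed points. We therefore ask when tie-free fixed points exist, whether they represent good solutions, and whether they can be found.

We assume throughout bounded pairwise tables, bounded domains, and independent unary costs of bounded density. The tables may be chosen adversarially. Our contributions are as follows.

1. For every splitting weight $c>1$ and every graph, we bound the probability that the optimal solution lacks an attracting tie-free fixed point (Theorem 1). A cycle of length $L$ contributes $e^{-\Omega(L^2)}$, which outweighs any exponential growth in the number of cycles. On Erdős–Rényi graphs of constant average degree, it suffices that an expected $O(1)$ variables use value propagation.
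2. For $c\ge2$, bounded degree and girth at least $(2+\varepsilon)\sqrt{\log_c n}$, we prove a converse of the Weiss–Freeman guarantee for the split algorithm. With high probability, *every* assignment that cannot be improved on an induced tree has an attracting tie-free fixed point. We also give a procedure that, with high probability, finds a tie-free fixed point in polynomial time (Theorem 2).
3. We show that the constant $2$ in this threshold is optimal. We also show that for $c=1$ and small noise, the conclusion fails for suitable tables on every bounded-degree graph of minimum degree three, whatever its girth (Theorem 3).

We do not claim that the plain iteration converges from all-zero messages.

Section 2 gives background and Section 3 develops our tools. Section 4 proves the positive results, Section 5 proves the negative ones, and Section 6 concludes.

## 2. Background

### 2.1. Constraint optimization

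Let $G$ be a simple graph on $n$ variables, and let $N(i)$ be the set of neighbors of $i$. Variable $i$ has a domain $D_i$ with $2\le|D_i|\le q$. The goal is to minimize

$$\mathrm{cost}(z)=\sum_i u_i(z_i)+\sum_{ij\in E(G)}f_{ij}(z_i,z_j).$$

The tables $f_{ij}$ are fixed and have entries in $[0,W]$. Unless stated otherwise, the unary costs $u_i(a)$ are independent random variables with densities bounded by $\phi$. Adding uniform noise from $[0,\sigma]$ to fixed unary costs gives $\phi=1/\sigma$.

Almost surely, different assignments have different costs. We denote the optimal solution by $x^*$. An assignment is *tree-optimal* if its cost cannot be lowered by changing exactly the variables of a set that induces a tree. The *girth* of $G$ is the length of its shortest cycle. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2. Min-sum with splitting

Splitting replaces the function-node of $f_{ij}$ by $c$ identically initialized copies, each holding the table $f_{ij}/c$ [8,17]. Let $m_{i\to j}$ be the sum of the messages that these copies send to $j$. Min-sum on the split factor graph becomes

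$$b_i(a)=u_i(a)+\sum_{k\in N(i)}m_{k\to i}(a),$$

$$m_{i\to j}(y)\leftarrow\min_{a\in D_i}\big[f_{ij}(a,y)+c\,b_i(a)-m_{j\to i}(a)\big].\tag{1}$$

Messages are considered up to additive constants, and each variable selects a value that minimizes its belief $b_i$. Following Ruozzi and Tatikonda [17], we allow any real $c\ge1$. Rule (1) is ordinary min-sum with $(c-1)b_i$ added to the sender's unary cost, so it is also a form of reinforcement [4].

*Damping* with a factor $\lambda\in[0,1)$ replaces each message by $\lambda$ times its old value plus $1-\lambda$ times its new value. In *value propagation* [22], a variable that has selected $x_i$ uses $m_{i\to j}(y)=f_{ij}(x_i,y)$ instead of (1). We call a variable that always does so *pinned*.

**Definition 1.** Let $P$ be the set of pinned variables. A **tie-free $P$-fixed point for $x$** is a fixed point of the messages at which $x_i$ is the unique minimizer of $b_i$ for every $i$, pinned or not. We omit $P$ when it is empty. The fixed point is **attracting** if, for every damping factor, the iteration converges to it geometrically from all nearby messages, and also from the value-propagation messages of $x$.

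### 2.3. Fixed points of min-sum

Ordinary min-sum always has a fixed point [18], but it may be tied. Convergence results for belief propagation on general graphs typically require weak interactions [14], or a special problem with a tight linear relaxation, such as matching [2]. Random costs have been used to bound the running time in the latter setting [5].

Ruozzi and Tatikonda [17] give conditions under which tie-free fixed points of splitting algorithms are locally or globally optimal. For the weights that certify global optimality, such a point can exist only if every graph cover of the problem has a unique optimum. Cohen, Galiki and Zivan [8] observe rapid convergence with two-way splitting and damping, and prove convergence for a single symmetrically split constraint. Our results require neither weak interactions nor a tight relaxation.

## 3. Preliminaries

Fix an assignment $x$ and a pinned set $P$. An *alternative* is a pair $(i,a)$ with $a\ne x_i$. Let $g_i(a)$ be the change in cost when only $x_i$ is replaced by $a$, and put

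$$w_{ij}(a,y)=f_{ij}(a,y)-f_{ij}(a,x_j)-f_{ij}(x_i,y)+f_{ij}(x_i,x_j)\ \ge-2W.$$

If $z$ differs from $x$ exactly on $S$, then

$$\mathrm{cost}(z)-\mathrm{cost}(x)=\sum_{i\in S}g_i(z_i)+\sum_{ij\in E(G),\ i,j\in S}w_{ij}(z_i,z_j).\tag{2}$$

We measure messages relative to value propagation:

$$\begin{aligned}
M_{i\to j}(y)&=m_{i\to j}(y)-m_{i\to j}(x_j)-f_{ij}(x_i,y)+f_{ij}(x_i,x_j),\\
B_i(a)&=b_i(a)-b_i(x_i)=g_i(a)+\textstyle\sum_{k\in N(i)}M_{k\to i}(a),\\
Q_{i\to j}(a)&=cB_i(a)-M_{j\to i}(a).
\end{aligned}$$

These quantities vanish at the values of $x$. We regard them as vectors indexed by the remaining values, and compare vectors entrywise. Define

$$H(M)_{i\to j}(y)=\min\Big\{0,\ \min_{a\ne x_i}\big[w_{ij}(a,y)+Q_{i\to j}(a)\big]\Big\}\quad\text{for }i\notin P,\tag{3}$$

and $H(M)_{i\to j}=0$ for $i\in P$. The map $H$ is concave. It is also monotone, because $c\ge1$ makes all coefficients of $M$ in $Q$ nonnegative.

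In these coordinates, update (1) is (3) minus $\min\{0,\min_{a\ne x_i}Q_{i\to j}(a)\}$. Hence the algorithm applies $H$ whenever $B>0$ and $Q_{i\to j}\ge0$ for all $i\notin P$.

**Lemma 1.** *$M$ is a tie-free $P$-fixed point for $x$ if and only if $H(M)=M$ and $B>0$.*

**Proof.** If $H(M)=M$ and $B>0$, then $M\le0$. Thus $Q>0$, and $M$ is a fixed point of the algorithm.

Conversely, consider a tie-free $P$-fixed point. It suffices to show that $Q_{i\to j}>0$ for $i\notin P$. If $j\in P$, then $Q_{i\to j}=cB_i>0$. Otherwise, define on $D_i\times D_j$

$$F(a,y)=w_{ij}(a,y)+Q_{i\to j}(a)+Q_{j\to i}(y).$$

The fixed-point equations give $\min_yF(a,y)=cB_i(a)+\text{const}$ and $\min_aF(a,y)=cB_j(y)+\text{const}$. So $(x_i,x_j)$ is the only minimizer of $F$, and $Q_{i\to j}(a)=F(a,x_j)-F(x_i,x_j)>0$. □

The next lemma uses a standard argument for monotone concave maps; see Du [9].

**Lemma 2.** *Suppose that $x$ has a tie-free $P$-fixed point after some $\kappa>0$ is subtracted from the unary cost of every alternative. Then, in the original problem, $H$ has a greatest fixed point, and it is an attracting tie-free $P$-fixed point for $x$. Almost surely, the hypothesis holds for every pair $(x,P)$ that has a tie-free $P$-fixed point.*

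**Proof.** Let $M'$ be the fixed point of the modified problem. Put $\tau=\kappa/n$ and $M^-=M'-\tau\mathbf 1$. The values of $B$ and $Q$ at $M^-$ in the original problem are at least their values at $M'$ in the modified one. Consequently, $H(M^-)\ge M^-+\tau\mathbf1$. The region $\{M\ge M^-\}$ is therefore invariant. On it $B,Q>0$, so the algorithm applies $H$.

The sequence $H^t(0)$ decreases to the greatest fixed point $M^*$, and $d=M^*-M^-\ge\tau\mathbf1$. With $\alpha=1-\tau/\|d\|_\infty$, we have $H(M^*-d)\ge M^*-\alpha d$. Concavity along the line through $M^-$ and $M^*$ gives

$$H(M^*-sd)\ge M^*-\alpha sd\quad(0\le s\le1),$$

$$H(M^*+s'd)\le M^*+\alpha s'd\quad(s'\ge0).$$

By monotonicity, each damped iteration shrinks the interval $[M^*-sd,\,M^*+s'd]$ by the factor $\lambda+(1-\lambda)\alpha<1$. This proves convergence from every $M\ge M^-$, which includes $M=0$ and a neighborhood of $M^*$.

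For the last claim, fix $(x,P)$. Consider the unary cost vectors for which a tie-free $P$-fixed point for $x$ exists but the hypothesis fails. They form a semialgebraic set. This set contains at most one point of each line along which the costs of all alternatives change equally. By Fubini's theorem, it is null. □

Splitting retains part of the Weiss–Freeman guarantee. The following is a variant of the reparameterization arguments in [17,18].

**Proposition 1.** *If $x$ has a tie-free fixed point, it cannot be improved by changing an induced tree with at most $c/(c-1)$ variables. For $c=1$ there is no size restriction.*

**Proof.** Let $z$ differ from $x$ exactly on such a tree $S$, and evaluate all quantities at $z$. By (3),

$$w_{ij}-M_{i\to j}-M_{j\to i}\ge-c\min(B_i,B_j).$$

Root $S$ at a variable $o$ with the largest $B_o$, and charge each edge to its endpoint farther from $o$. By (2) and $M\le0$, the change in cost is at least $B_o-(c-1)\sum_{i\in S\setminus\{o\}}B_i\ge0$. □

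**Example 1.** Take three Boolean variables. A penalty of $10$ is paid for each of the events $z_1\ne z_2$, $z_2\ne z_3$ and $z_3=z_1$. The value $1$ has no unary cost, and the value $0$ costs $5$, $7$ and $6$, respectively.

A tie-free fixed point requires $g\ge B>0$, which holds only at $x=(1,1,1)$. There $g=(5,27,6)$ and $w_{12}=w_{23}=-20$. For $c=1$, (3) forces $B_2\le27-15-14<0$. Thus every fixed point is tied, even after a small perturbation. For $c=2$, set $M_{1\to2}=-10$, $M_{3\to2}=-8$ and all other entries to zero. This is a fixed point with $B=(5,9,6)$.

We will approach a fixed point of $H$ by elementary steps. The record that we keep adapts the backtrack cost tree of Zivan, Lev and Galiki [21].

**Definition 2.** A **run** starts at $M=0$ and repeatedly **expands** an alternative $(i,a)$ with $i\notin P$. For every $j\in N(i)$ and $y\ne x_j$, the expansion computes the *offer* $w_{ij}(a,y)+Q_{i\to j}(a)$.

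If the offer is smaller than $M_{i\to j}(y)$, it replaces that entry, and a new *branch* is stored with the entry. The top node $v$ of this branch has label $(i,a)$ and weight $\beta(v)$ equal to the current value of $B_i(a)$. Below $v$ are copies of the branches currently stored with $M_{k\to i}(a)$, for $k\ne j$. Zero entries store nothing.

The **deviation tree** $\Gamma(j,y)$ consists of a root labeled $(j,y)$ and the branches stored with $M_{i\to j}(y)$, for $i\in N(j)$. Its cost $\rho(\Gamma(j,y))$ is the sum of $g$ over its nodes and of $w$ over its edges.

A deviation tree is *induced* if any two distinct nodes that are not adjacent in it carry distinct, non-adjacent variables. By (2), the cost of an induced tree is the true change in cost when its labels are adopted. A state of a run is *clean* if all its deviation trees are induced and have positive cost.

**Lemma 3.** *In every state, for $\Gamma=\Gamma(j,y)$,*

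$$B_j(y)=\rho(\Gamma)+(c-1)\sum_{v\in\Gamma\setminus\{\mathrm{root}\}}\beta(v).\tag{4}$$

**Proof.** An offer can be written as

$$w_{ij}(a,y)+g_i(a)+\sum_{k\in N(i)\setminus\{j\}}M_{k\to i}(a)+(c-1)B_i(a).$$

By induction, a negative entry equals the cost of its branch, including the edge above it, plus $c-1$ times the total weight of the branch. Sum over the entries entering $(j,y)$ and add $g_j(y)$. □

In Example 1, expanding $(1,0)$ and $(3,0)$ gives a tree $\Gamma(2,0)$ of cost $-2$. It is not induced, since it omits the constraint between variables $1$ and $3$. For $c=2$, identity (4) reads $9=-2+5+6$.

## 4. Conditions for avoiding assignment equality

Cohen et al. [7] speak of *assignment equality* when $b_i(a)=b_i(a')$ for some $a\ne a'$ at some iteration. A parity argument shows that splitting excludes this.

**Proposition 2.** *Let $c\ge2$ be an integer. On any graph, the undamped iteration (1) started from $m=0$ almost surely never exhibits assignment equality.*

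**Proof.** By induction, each message entry at a given iteration equals one of finitely many affine functions of $u$, whose coefficients are integer multiples of $c$. Hence $b_i(a)-b_i(a')$ equals one of finitely many affine functions in which the coefficient of $u_i(a)$ is $1$ modulo $c$. Each of these vanishes with probability zero. □

This says nothing about limits, where ties may reappear. The key to fixed points is that (4) forces weights to grow geometrically toward the root of a tree. A tree can therefore wrap around a long cycle only if many beliefs on that cycle are exponentially small.

For the rest of this section, let $c>1$. For a cycle of length $L$, define

$$A=\frac{2W}{c-1},\qquad\delta_h=A\,c^{-\lfloor(L-1-h)/2\rfloor}\quad(1\le h\le L-1).$$

**Lemma 4.** *Suppose that all states of a run so far are clean, and the next expansion creates a tree that is not induced. Then the variables on some path of this tree form a cycle $Z$ of $G$ with at most one pinned variable. If $Z$ has length $L$, the path contains distinct non-root nodes $v_1,\dots,v_{L-1}$ with $\beta(v_h)\le\delta_h$.*

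**Proof.** By (4) and induction, all beliefs in the clean states are positive, and so are all weights. When a node $v$ was created, its descendants were non-root nodes of the deviation tree of its label. Hence

$$\beta(v)\ge(c-1)\sum_{v'\text{ below }v}\beta(v').$$

It follows that the total weight of the subtree at a non-root node is at least $c$ times that of the subtree at any of its children.

An accepted offer is negative, while $w\ge-2W$ and $M\le0$. So every weight is less than $2W/c$. If $v'$ has depth $d\ge2$ and $v$ is its ancestor at depth one, then

$$2W/c>\beta(v)\ge(c-1)c^{d-2}\beta(v').$$

Thus a node at any depth $d\ge1$ has weight at most $Ac^{1-d}$.

Choose a closest pair of non-adjacent nodes whose variables are equal or adjacent. Nodes at distance two carry different variables by construction. If the chosen variables were equal, moving one of the two nodes a step toward the other would therefore give a closer pair. So they are adjacent, and by minimality the path between them carries a cycle $Z$. Only the root can carry a pinned variable.

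Remove the top node of the path, and list the others as $v_1,\dots,v_{L-1}$ in order of nonincreasing depth. Each depth occurs at most twice, so $v_h$ has depth at least $\lceil(L-h)/2\rceil$. This gives $\beta(v_h)\le\delta_h$. □

### 4.1. The optimal solution

**Lemma 5.** *Let $x$ be the unique optimum, and expand all unpinned alternatives cyclically forever. If every tree remains induced, then $x$ has a tie-free $P$-fixed point.*

**Proof.** Let $\eta>0$ be the difference between the second-best cost and the best. Induced trees cost at least $\eta$, so all states are clean and $B\ge\eta$. The entries of $M$ are nonincreasing and at least $-2W$, and hence converge.

Each entry is zero or an earlier offer, and offers only decrease. Thus $M\ge H(M)$ throughout. Every offer is made infinitely often, so the limit also satisfies $M\le H(M)$. Now apply Lemma 1. □

Define

$$r=\Big\lceil\frac1{c-1}\Big\rceil,\qquad\pi_L=(q\phi AL)^{\lceil(L-1)/r\rceil}\;c^{-(L-1)(L-3)/(4r)}.$$

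Note that $r=1$ when $c\ge2$.

**Theorem 1.** *Let $c>1$, let $G$ be any graph, and put $\Pi=\sum_Z\pi_{|Z|}$, where $Z$ ranges over the cycles of $G$. With probability at least $1-\Pi$, the optimal solution has an attracting tie-free fixed point. Moreover, it almost surely has an attracting tie-free $P$-fixed point for a random set $P$ with $\mathbb E|P|\le2\Pi$.*

**Proof.** For a cycle $Z$ of length $L$, put $p=\lceil(L-1)/r\rceil$ and $\epsilon_j=\delta_{(j-1)r+1}$. Call $Z$ *critical* if there are distinct variables $i_1,\dots,i_p$ on $Z$ and assignments $z^1,\dots,z^p$ such that, for every $j$:

- $z^j$ differs from $x^*$ at $i_j$ and agrees with it at $i_{j+1},\dots,i_p$;
- $\mathrm{cost}(z^j)\le\mathrm{cost}(x^*)+\epsilon_j$.

*Step 1: $Z$ is critical with probability at most $\pi_L$.* We iterate the argument of the isolation lemma [3,16]. Fix $i_1,\dots,i_p$ and values $a_1,\dots,a_p$ for them. There are at most $(qL)^p$ choices. Let

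$$\begin{aligned}
R_j={}&\min\{\mathrm{cost}(z):z_{i_j}\ne a_j,\ z_{i_k}=a_k\text{ for }k>j\}\\
&-\min\{\mathrm{cost}(z):z_{i_k}=a_k\text{ for }k\ge j\}.
\end{aligned}$$

If these variables witness criticality and $a_k=x^*_{i_k}$ for all $k$, then $R_j\in[0,\epsilon_j]$ for all $j$.

The quantity $R_j+u_{i_j}(a_j)$ does not depend on any $u_{i_k}(a_k)$ with $k\ge j$. Reveal all other unary costs first, and then reveal $u_{i_1}(a_1),\dots,u_{i_p}(a_p)$ in order. The $j$th of these determines $R_j$, and places it in $[0,\epsilon_j]$ with conditional probability at most $\phi\epsilon_j$. Therefore

$$\Pr[Z\text{ is critical}]\le(q\phi AL)^p\,c^{-\sum_{j=0}^{p-1}\lfloor(L-2-jr)/2\rfloor}.$$

Each term of the sum in the exponent is the largest in a block of at most $r$ consecutive terms of

$$\sum_{k=0}^{L-2}\lfloor k/2\rfloor=\Big\lfloor\frac{(L-2)^2}4\Big\rfloor\ge\frac{(L-1)(L-3)}4 .$$

These blocks cover all the terms, which gives the bound $\pi_L$.

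*Step 2: only critical cycles obstruct a run.* Let $P$ consist of two variables from each critical cycle, and consider the run of Lemma 5. Suppose that a tree that is not induced appears, and take the first time this happens. All earlier states are clean, so Lemma 4 supplies a cycle $Z$ with at most one pinned variable. We show that $Z$ is critical, which contradicts the choice of $P$.

In the last clean state, let $\gamma_i=\min_{a\ne x^*_i}B_i(a)>0$. Let $S_i$ and $\rho_i>0$ be the variable set and cost of the deviation tree of an alternative attaining this minimum. Beliefs only decrease, so a node carrying variable $k$ has weight at least $\gamma_k$. By (4),

$$\rho_i+(c-1)\sum_{k\in S_i\setminus\{i\}}\gamma_k\le\gamma_i.\tag{5}$$

Hence fewer than $1/(c-1)$ variables $k\in S_i\setminus\{i\}$ have $\gamma_k\ge\gamma_i$. Counting $i$ itself, $S_i$ contains at most $r$ such variables.

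Start with all variables of $Z$. Repeatedly choose a remaining variable $i_j$ with the smallest $\gamma$, and delete the members of $S_{i_j}$. Each choice deletes at most $r$ remaining variables. By Lemma 4, at least $h$ variables of $Z$ have $\gamma\le\delta_h$. So $p$ choices are possible, and $\gamma_{i_j}\le\epsilon_j$.

Let $z^j$ be obtained from $x^*$ by adopting the labels of the tree chosen for $i_j$. It changes $i_j$ and none of the later choices. Its excess cost is $\rho_{i_j}\le\epsilon_j$. Thus $Z$ is critical.

All trees therefore remain induced, and Lemmas 5 and 2 give an attracting tie-free $P$-fixed point for $x^*$. By Step 1, $\Pr[P\ne\emptyset]\le\Pi$ and $\mathbb E|P|\le2\Pi$. □

**Corollary 1.** *Fix $c>1$, $q$, $\phi$, $W$ and $\varepsilon>0$.*

1. *On graphs of bounded degree and girth at least $(2+\varepsilon)\sqrt{r\log_cn}$, the optimal solution has an attracting tie-free fixed point with high probability.*
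2. *On the random graph $G(n,d/n)$ with $d$ fixed, the expected number of pinned variables needed is bounded independently of $n$. The bound tends to zero as $c\to\infty$. The tables may depend on the graph.*

**Proof.** A graph of maximum degree $\Delta$ has at most $n\Delta^L$ cycles of length $L$. If its girth $\ell$ tends to infinity, then $\Pi\le n\,c^{-(1-o(1))\ell^2/(4r)}$. This proves the first claim.

In $G(n,d/n)$, the expected number of cycles of length $L$ is at most $d^L/(2L)$. Hence $\mathbb E|P|\le\sum_{L\ge3}d^L\pi_L/L<\infty$. The limit follows by dominated convergence. □

There is also a deterministic version, which does not depend on $n$, the degrees or the domain sizes.

**Corollary 2.** *Let the unary costs be fixed, and suppose that every assignment other than $x^*$ costs at least $\eta>0$ more than $x^*$. If $c>1$ and the girth $\ell$ satisfies $c^{\lfloor\ell/2\rfloor-1}>A/\eta$, then $x^*$ has an attracting tie-free fixed point.*

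**Proof.** Weights created in clean states are at least $\eta$, whereas Lemma 4 would produce a weight at most $\delta_1<\eta$. So Lemma 5 applies. The strict inequality survives a small change in the unary costs, so Lemma 2 applies as well. □

For example, suppose that all costs are integers, the tables have entries between $0$ and $100$, and the optimum is unique. Then girth $18$ suffices for two-way splitting.

### 4.2. Reaching a tie-free fixed point

We now let $c\ge2$ and turn runs into an algorithm. It alternates belief propagation with value propagation, an idea also used in [6]. It orders the updates as in Knuth's generalization of Dijkstra's algorithm [15].

**Algorithm 1.** Start with $P=\emptyset$ and with each $x_i$ minimizing $u_i$. Repeat the following *phase*.

1. Perform value propagation, that is, set $M=0$.
2. While the state is clean, expand an unpinned alternative with the smallest belief among those not yet expanded in this phase. If the state is clean and none is left, halt and output $x$, $P$ and $M$.
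3. If some tree is not induced, *report* the cycle given by Lemma 4 and pin one more of its variables. Otherwise, update $x$ by adopting the labels of a tree with nonpositive cost.

Trees in a phase have $O(n)$ nodes, so each step takes polynomially many arithmetic operations.

**Lemma 6.** *Within a phase, the entries entering an alternative never change after it is expanded. If the algorithm halts, its output is the greatest fixed point of $H$ and is a tie-free $P$-fixed point for $x$.*

**Proof.** Suppose that expanding an alternative of belief $\beta$ leaves the state clean. By (4) and $c\ge2$, every belief that it changes remains above $\beta$. So alternatives are expanded in nondecreasing order of belief.

Now let $(j,y)$ be expanded with belief $\beta'$, and let $(i,a)$, with $i\in N(j)$, be expanded later with belief $\beta\ge\beta'$. By induction, $M_{i\to j}(y)$ has not changed in between. The earlier expansion therefore guarantees

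$$M_{j\to i}(a)\le w_{ij}(a,y)+c\beta'-M_{i\to j}(y).$$

Thus the new offer $w_{ij}(a,y)+c\beta-M_{j\to i}(a)$ is at least $M_{i\to j}(y)$, and it is rejected.

At termination, all offers have been made and none has changed since. Hence $H(M)=M$, and cleanliness gives $B>0$. By monotonicity, every state of a run dominates every fixed point of $H$. □

**Theorem 2.** *Let $c\ge2$ and let $G$ have maximum degree at most $\Delta$. There is a constant $K$, depending only on $\Delta$, $q$ and $\phi W$, for which the following hold with $\Pi'=\sum_ZK^{|Z|}\pi_{|Z|}$.*

1. *Algorithm 1 almost surely halts at an attracting tie-free $P$-fixed point, and $\mathbb E|P|\le2\Pi'$.*
2. *For every $\zeta\in(0,1)$, with probability at least $1-\zeta$ it performs at most $Kn^3/\zeta$ expansions.*
3. *With probability at least $1-\Pi'$, it pins no variable, and every tree-optimal assignment has an attracting tie-free fixed point.*

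*For fixed parameters and fixed $\varepsilon>0$, we have $\Pi'\to0$ whenever the girth is at least $(2+\varepsilon)\sqrt{\log_cn}$.*

**Proof.** The assignments visited depend on the unary costs. We therefore take a union bound over local descriptions of all possible phases, as in the smoothed analysis of local search [10].

A *pattern* of size $s$ consists of:

- a set $U$ of $s$ variable–value pairs, whose variables form a connected set;
- values $x_i$ for these variables and their neighbors, such that every member of $U$ is an alternative;
- for each $(i,a)\in U$ and $k\in N(i)$, at most one pointer from $(i,a)$ to a member $(k,a')$ of $U$, with no directed cycle of pointers.

At most $K_0^s$ patterns of size $s$ contain a given variable, where $K_0$ depends only on $\Delta$ and $q$. Indeed, the number of connected sets of size at most $s$ through that variable is exponential in $s$, and the remaining data have boundedly many possibilities per variable.

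For $e\in U$, follow all pointers from $e$, never returning immediately to the preceding variable. This defines a tree. Its cost $\rho(e)$ is an affine function of $u$, determined by the pattern. The unary cost of $e$ has coefficient one in it. The unary cost of another member of $U$ appears only if that member is reachable from $e$.

Conditionally on the unary costs outside $U$, the map from those in $U$ to $(\rho(e))_{e\in U}$ is thus triangular with unit diagonal. Hence

$$(\rho(e))_{e\in U}\text{ has joint density at most }\phi^s.\tag{6}$$

In a phase, let each alternative point to those whose offers it currently holds. By Lemma 6, these pointers are acyclic and generate the deviation trees. For an expanded alternative $e$, let $\beta(e)$ be its belief, and let $U(e)$ be the set reachable from $e$, including $e$. All members of $U(e)$ have $\rho>0$. Induction using (4) and $c\ge2$ gives

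$$\sum_{e'\in U(e)}\rho(e')\le\beta(e).\tag{7}$$

*Reported cycles.* Suppose that a phase, started from any $x$ and $P$, reports a cycle $Z$ of length $L$. Let $e_1,\dots,e_{L-1}$ be the labels of the nodes in Lemma 4. The set $U=\bigcup_hU(e_h)$ carries a pattern in which $0<\rho(e_h)\le\delta_h$. By (7), the remaining costs are positive and sum to at most $\sum_h\delta_h\le4A$.

There are at most $(qL)^{L-1}$ choices of the $e_h$. By (6), the probability that such a phase exists is at most

$$(qL)^{L-1}\sum_{s\ge L-1}(K_0\phi)^s\,\frac{(4A)^{s-L+1}}{(s-L+1)!}\prod_h\delta_h\ \le\ K_0^{L-1}e^{4K_0\phi A}\,\pi_L .$$

Since $A\le2W$, this is at most $K^L\pi_L$ for a suitable $K$.

A reported cycle has at most one pinned variable, so the algorithm reports it at most twice. Thus $\mathbb E|P|\le2\Pi'$.

With probability at least $1-\Pi'$, no phase from any starting point reports a cycle. A phase started from a tree-optimal assignment almost surely meets no induced tree of nonpositive cost either, so it halts. Together with Lemmas 6 and 2, this proves claim 3.

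*Running time.* Suppose that a phase adopts the tree of an alternative $e_0$. This alternative has not been expanded, because trees of expanded alternatives have positive cost. It points to at most $\Delta$ expanded alternatives, each with belief less than $2W/c\le W$.

By (7), $e_0$ lies in a pattern whose other costs are positive and sum to at most $\Delta W$. By (6), the probability that this happens anywhere with $\rho(e_0)\in[-\eta,0]$ is at most

$$nq\sum_{s\ge1}(K_0\phi)^s\,\eta\,\frac{(\Delta W)^{s-1}}{(s-1)!}=nqK_0\phi\,\eta\,e^{K_0\phi\Delta W}.$$

Choose $\eta$ to make this equal to $\zeta$. With probability at least $1-\zeta$, every change of $x$ then lowers the cost by more than $\eta$.

The initial cost exceeds the optimum by at most $\Delta Wn/2$. Hence $O(n^2/\zeta)$ phases change $x$. At most $n$ phases pin a variable, and each phase has at most $nq$ expansions. This proves claim 2 and almost-sure termination. Lemmas 6 and 2 complete claim 1. The last assertion follows as in Corollary 1. □

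## 5. When equality cannot be avoided

In this section the domains are $\{0,1\}$, and the unary costs are uniform on $[0,\sigma]$ for a fixed $\sigma\le1$.

A *frustrated cycle* consists of variables $1,\dots,L$ along a cycle of $G$. A penalty of $1$ is paid whenever $z_k\ne z_{k+1}$ for $k<L$, and whenever $z_L=z_1$. All other tables involving these variables are zero. This is a Boolean case of the inconsistent cycles studied in [7,13]. We write $\theta_k=u_k(0)-u_k(1)$.

**Lemma 7.** *Under either of the following conditions, $P$ must contain a variable of the frustrated cycle for a tie-free $P$-fixed point to exist.*

1. *$c=1$, and $|\theta_1+\dots+\theta_k|\le1/2$ for all $k\le L$.*
2. *$c\ge1$, and $0<\theta_k\le c^{-|k-\lceil L/2\rceil|}/L$ for all $k\le L$.*

**Proof.** Consider a tie-free $P$-fixed point for some $x$, with no pinned variable on the cycle. The assignment $x$ violates at least one constraint of the cycle. Delete the violated constraints, and let $S$ be one of the resulting paths.

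Along $S$ we have $w=-2$ and $g_k=\theta'_k+2(\deg_Sk-1)$. Here $\theta'_k=\theta_k$ if $x_k=1$, and $\theta'_k=-\theta_k$ otherwise.

Root $S$ at any variable $o$. For $k\ne o$, let $\mu_k$ be $2$ plus the entry that $k$ sends toward $o$. By (3) and $M\le0$, we have $\mu_k\le c(\theta'_k+\mu_{k'})$, where $k'$ is the child of $k$ and the term $\mu_{k'}$ is absent at a leaf. Also, $B_o$ is at most $\theta'_o-2$ plus the sum of $\mu$ over the children of $o$. Hence

$$0<B_o\le-2+\sum_{k\in S}c^{\,\mathrm{dist}_S(k,o)}\,\theta'_k.\tag{8}$$

Under condition 1, the path $S$ is a union of at most two intervals of $1,\dots,L$, on each of which $x$ is constant. Each contributes at most $1$ to the sum, contradicting (8).

Under condition 2, a variable with $x_k=0$ cannot belong to a violated constraint, since that would give $B_k\le g_k<0$. A single zero would thus force all variables of the cycle to be zero, which violates the closing constraint. So all of them equal $1$, and $S$ is the path $1,\dots,L$. Taking $o=\lceil L/2\rceil$ contradicts (8). □

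**Theorem 3.** *Let $0<\varepsilon<1$.*

1. *Let $c=1$, let $\Delta$ be fixed, and let $\sigma$ be sufficiently small in terms of $\varepsilon$. Every graph with all degrees between $3$ and $\Delta$ carries tables with entries in $\{0,1\}$ such that, with high probability, every tie-free $P$-fixed point has $|P|\ge n^{1-\varepsilon}$.*
2. *Let $c\ge2$ be fixed. There are graphs of maximum degree two and girth $\lfloor(2-\varepsilon)\sqrt{\log_cn}\rfloor$, carrying tables with entries in $\{0,1\}$, on which with high probability no tie-free fixed point exists.*

**Proof.** For claim 1, note that deleting at most $n/(4\Delta)$ vertices leaves at least $5n/4$ edges. By the Moore bound for irregular graphs [1], a graph with at most $n$ vertices and average degree at least $5/2$ has a cycle of length at most $2\log_{3/2}n+1\le6\ln n$. We can therefore choose greedily at least $n/(24\Delta\ln n)$ disjoint cycles of at most this length. Make them frustrated, and set all other tables to zero.

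The $\theta_k$ are independent and symmetric, with variance $\sigma^2/6$. Divide a cycle into blocks of $s=\lfloor1/(6\sigma^2)\rfloor$ variables, the last possibly shorter. By Kolmogorov's inequality, the partial sums within a block stay in $[-1/4,1/4]$ with probability at least $1/2$. By symmetry, with conditional probability at least $1/4$, they do so and the block's total has sign opposite to that of the preceding sum.

If this happens in every block, the running sum lies in $[-1/4,1/4]$ at the ends of blocks, and in $[-1/2,1/2]$ throughout. So each cycle independently satisfies condition 1 of Lemma 7 with probability at least $4^{-\lceil6\ln n/s\rceil}$. For small $\sigma$, this is at least $n^{-\varepsilon/2}/4$. By a Chernoff bound, with high probability at least $n^{1-\varepsilon}$ cycles satisfy the condition.

For claim 2, let $L$ be the stated girth. Take $\lfloor n/L\rfloor$ disjoint frustrated cycles, and leave the other variables isolated. The density of $\theta_k$ is at least $1/(2\sigma)$ on $[0,\sigma/2]$. Thus

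$$\Pr\Big[0<\theta_k\le\frac{\sigma\,c^{-|k-\lceil L/2\rceil|}}{2L}\Big]\ge\frac{c^{-|k-\lceil L/2\rceil|}}{4L}.$$

Since $\sum_k|k-\lceil L/2\rceil|=\lfloor L^2/4\rfloor$, each cycle independently satisfies condition 2 with probability at least

$$(4L)^{-L}c^{-L^2/4}=n^{-(1-\varepsilon/2)^2-o(1)}.$$

With high probability, at least one of them does. □

Claim 2 and Corollary 1 locate the girth threshold at $2\sqrt{\log_cn}$ for every fixed $c\ge2$. Claim 1 applies in particular to cubic graphs of logarithmic girth, which exist by [11]. On the same instances, therefore, ordinary min-sum needs $n^{1-\varepsilon}$ pinned variables, while every fixed weight $c>1$ needs none, with high probability.

## 6. Conclusion

Random unary costs alone do not secure the assumption on which the theory of min-sum rests. On bounded-degree graphs of sufficiently large girth, combining them with any splitting weight above one makes the optimal solution an attracting tie-free fixed point with high probability. Splitting amplifies beliefs along the trees that justify them. A cycle can then cause a tie only through many simultaneous near-coincidences among the costs, and the random unary costs make this very unlikely.

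Several questions remain open. We have not shown that the plain damped iteration reaches one of these fixed points from zero messages. For $c=2$, our bounds say little about graphs with many short cycles. The constant in Theorem 2 is exponential in $\phi W$, whereas the bound $\pi_L$ in Theorem 1 is polynomial in $\phi W$ for each $L$. Finally, we do not know the exact girth threshold for $1<c<2$.
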